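# Fluctuations of the empirical Mallows distance: necessary and sufficient conditions without smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be a non-degenerate distribution function with finite variance, and let $D_n$ be $n$ times the squared Mallows distance between $F$ and the empirical distribution of a random sample of size $n$. We determine the variance of $D_n$ up to absolute constant factors, for all $n$ above an absolute threshold. We then give necessary and sufficient conditions on $F$ for $D_n$ to converge after centring, and for $D_n$ to be asymptotically normal after centring and scaling. For balanced, regularly varying tails of index $\alpha>2$, we characterise when the extremes alone determine the limit; they always do if $\alpha<4$. No density is assumed. An application to goodness-of-fit testing is included.

**Running Title:** Fluctuations of the Mallows distance

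**Keywords:** Anti-concentration, central limit theorem, empirical process, goodness-of-fit, Mallows distance, Wasserstein distance.

**Mathematics Subject Classification:** Primary 62E20; Secondary 60F05; 62G30.

## 1 Introduction

Tests of Shapiro–Wilk type compare a sample with a population through their quantile functions. Calibrating such a test requires the fluctuations of the following metric, also called the quadratic Wasserstein distance.

**Definition 1.** *For distribution functions $F$ and $G$ with finite second moments, the Mallows distance is*
$$d_2(F,G)=\Big(\int_0^1\{F^{-1}(t)-G^{-1}(t)\}^2\,dt\Big)^{1/2},$$
*where $F^{-1}(t)=\inf\{x:F(x)\ge t\}$.*

Let $\hat F_n$ be the empirical distribution function of independent observations $X_1,\dots,X_n$ from $F$, and put $D_n=nd_2^2(\hat F_n,F)$. Samworth and Johnson (2005) studied $D_n$ when $F$ has a positive, continuously differentiable density $f$ on an interval, and the two-sided hazard function $h=f/\min(F,1-F)$ satisfies $\sup|(1/h)'|<\infty$. We refer to these two requirements as **(H)**. Under further conditions on the tails of $h$, they found four regimes: convergence of $D_n$ itself; convergence after centring, governed by $\int h^{-3}$; approximation after centring and scaling by a Gaussian quadratic form, whose limit was not identified; and domination by the extremes.

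The closest other work is del Barrio, Giné and Utzet (2005), which follows Csörgő and Horváth (1993) and del Barrio et al. (1999). It treats weighted distances, and contains the centred limit (2.9) below, as well as normal and non-normal limits under regular variation. It too assumes a smooth density with a condition of Csörgő–Révész type. Results without smoothness concern other questions. Bobkov and Ledoux (2019) showed that $\mathbb ED_n$ is bounded exactly when $F^{-1}$ is locally absolutely continuous and
$$J_2(F)=\int_0^1t(1-t)\{(F^{-1})'(t)\}^2\,dt<\infty,$$
and Beare and Kaji (2026) characterised weak convergence of the quantile process in $L^1(0,1)$. See del Barrio et al. (2025) for a survey. We are not aware of an earlier characterisation, among all distributions, of centred convergence or of asymptotic normality of $D_n$.

We assume only that $F$ is non-degenerate with finite variance, so it may be discrete or singular. The hazard function is replaced by an array of *energies*, computed from increments of $F^{-1}$. Our results are as follows.

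1. In Section 2.1, we show that the sum of the squared energies, plus a fourth moment of the extreme tails, equals $\operatorname{Var}D_n$ up to absolute constant factors for $n\ge n_0$. We also bound the spread of $D_n$ from below in probability.

2. In Section 2.2, we prove that $D_n$ converges after centring if and only if $F^{-1}$ is locally absolutely continuous and a double integral $K(F)$ is finite. Otherwise no centring makes any subsequence tight.

3. In Section 2.3, we prove that $D_n$ is asymptotically normal, for some centring and scaling, if and only if the largest energy is negligible compared with the Euclidean norm of the energies. Under (H), this becomes a slow variation condition on $\int h^{-3}$.

4. In Section 2.4, we take balanced, regularly varying tails of index $\alpha>2$, and find the exact condition for the extreme value limit of Samworth and Johnson (2005). It is automatic when $\alpha<4$.

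Strong approximation is not used. We write $D_n$ as a sum of weakly dependent, non-negative terms, and obtain lower bounds from convexity. Section 3 treats tests of fit, Section 4 records what remains open, and the longer auxiliary proofs are in the Appendix.

## 2 Asymptotic results for arbitrary distributions

Let $X$ have distribution function $F$, non-degenerate with finite variance. Write $Q=F^{-1}$, and $q=Q'$ when $Q$ is locally absolutely continuous on $(0,1)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\asymp$ means comparability up to such constants. We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable and $\operatorname{sd}$ for its standard deviation.

Let $r$ be the integer with $4^r\le n<4^{r+1}$. For $j\in\mathbb Z$, put
$$p_j=\frac{4^j}{2+4^j},\qquad I_j=[p_j,p_{j+1}),\qquad \delta_j=Q(p_{j+1})-Q(p_j).$$
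The *blocks* $I_j$ partition $(0,1)$ symmetrically, and $t(1-t)\asymp|I_j|\asymp4^{-|j|}$ for $t\in I_j$.

**Definition 2.** *Cut $I_j$ into $m_j=\max(2^{r-|j|},1)$ equal intervals $A=[s,t)$, called cells, and put $\Delta(A)=Q(t)-Q(s)$. The energy of $I_j$ is*
$$a_{n,j}=m_j\sum_{A\subset I_j}\Delta(A)^2 .$$
*With $x_-=Q(p_{-r})$ and $x_+=Q(p_{r+1})$, set*
$$s_n^2=\sum_{|j|\le r}a_{n,j}^2,\qquad a_n^*=\max_{|j|\le r}a_{n,j},\qquad M_{n,k}=n\,\mathbb E\operatorname{dist}(X,[x_-,x_+])^k .$$

For $|j|\le r$, the cell containing $t$ has length of order $\{t(1-t)/n\}^{1/2}$, the sampling error of a uniform quantile. Table 1 gives examples.

| Distribution | $a_{n,j}$, $1\le j\le r$ | $s_n$ | Behaviour of $D_n$ |
|---|---|---|---|
| Normal | $1/j$ | $1$ | converges after centring |
| Logistic | $1$ | $(\log n)^{1/2}$ | asymptotically normal |
| $\mathbb P(X=2^{k/2})=3\cdot4^{-k}$, $k\ge1$ | $n^{1/2}$ | $(n\log n)^{1/2}$ | asymptotically normal |
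| $\mathbb P(X=k)=2^{-k}$, $k\ge1$ | $2^{-j}n^{1/2}$ | $n^{1/2}$ | no normal limit |
| Pareto, $\alpha>2$ | $4^{2j/\alpha}$ | $n^{2/\alpha}$ | dominated by extremes |

*Table 1: Orders of magnitude of the energies, and the resulting behaviour of $D_n$.*

We record some elementary facts. First, $\delta_j^2\le a_{n,j}\le m_j\delta_j^2$. Halving the cells shows that $a_{n,j}\le a_{4n,j}\le2a_{n,j}$. The quantities $s_n$ and $a_n^*$ depend on $n$ only through $r$, and we also write them as $s(r)$ and $a^*(r)$. They are positive for large $r$, and with $e_i=\delta_i^2+\delta_{-i}^2$,
$$s(r)\le s(r+1)\le2s(r)+e_{r+1},\qquad e_r\le2a^*(r).\tag{2.1}$$
Next, $np_{-r}=n(1-p_{r+1})\le2$ and $x_--Q(t)\le\sum_{i\ge1}\delta_{-r-i}\mathbb 1_{\{t<p_{-r-i+1}\}}$, with a similar bound on the right. Minkowski's and Hölder's inequalities therefore give, for $k=1,2,4$,
$$M_{n,k}^{1/k}\le C\sum_{i\ge1}4^{-i/k}e_{r+i}^{1/2},\qquad M_{n,1}^2\le CM_{n,2},\qquad M_{n,2}^2\le CM_{n,4}.\tag{2.2}$$

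### 2.1 No restriction on the energies: size of the fluctuations

**Theorem 1.** *There are absolute constants $c,C,n_0$ such that, for every $F$ with finite variance and every $n\ge n_0$:*

*(i) $\mathbb P(|D_n-x|\ge cs_n)\ge c$ for all $x\in\mathbb R$;*

*(ii) $c(s_n^2+M_{n,4})\le\operatorname{Var}D_n\le C(s_n^2+M_{n,4})$, where infinite values are allowed.*

The proof needs a decomposition and three lemmas. Take $X_i=Q(U_i)$ with independent uniform $U_i$, and let $N(t)=\#\{i:U_i\le t\}$. Then $N$ is a Markov process and $n\hat F_n(x)=N(F(x))$. For $0\le z\le n$, define the non-negative convex function
$$\phi_x(z)=2n\int_{F(x)}^{z/n}\{Q(v)-x\}\,dv=2\int_x^\infty\{z-nF(y)\}_+dy+2\int_{-\infty}^x\{nF(y)-z\}_+dy.\tag{2.3}$$
For an interval $G\subset[0,1]$, put
$$D_n(G)=\int_{\{x:F(x)\in G\}}\phi_x(N(F(x)))\,dx .$$
Note that $\{x:F(x)\in[s,t)\}=[Q(s),Q(t))$ for $0<s<t<1$. Apart from endpoints, $v$ lies between $F(x)$ and $\hat F_n(x)$ exactly when $x$ lies between $Q(v)$ and $\hat F_n^{-1}(v)$. Hence
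$$\phi_x(N(F(x)))=2n\int_0^1|Q(v)-x|\,\mathbb 1_{\{x\text{ is between }Q(v)\text{ and }\hat F_n^{-1}(v)\}}\,dv,\tag{2.4}$$
and integration over $x$ gives $D_n([0,1])=D_n$. This is a form of the classical formula for $d_2^2$ in terms of distribution functions; see Bobkov and Ledoux (2019).

Set $Y_j=D_n(I_j)$ for $|j|\le r$, and
$$Y_{-r-1}=D_n([0,p_{-r}))-n\mathbb E(x_--X)_+^2,\qquad Y_{r+1}=D_n([p_{r+1},1])-n\mathbb E(X-x_+)_+^2 .$$
Then
$$D_n=M_{n,2}+\sum_{|j|\le r+1}Y_j .\tag{2.5}$$
We also write $G_l=[p_{-l},p_{l+1})$ and $W_j=I_{j-1}\cup I_j\cup I_{j+1}$.

**Lemma 2.** *Let $i\le l$. If $V$ and $V'$ are square-integrable functions of $\{N(t):t\le p_i\}$ and $\{N(t):t\ge p_l\}$ respectively, then $|\operatorname{Cov}(V,V')|\le2^{i-l}\operatorname{sd}(V)\operatorname{sd}(V')$.*

*Proof.* This is the tensorisation of maximal correlation (Witsenhausen, 1975). By the Markov property, we may suppose that $V$ and $V'$ are functions of $N(p_i)$ and $N(p_l)$. Expand them in the orthonormal products, over subsets $S\subset\{1,\dots,n\}$, of the standardised indicators of $\{U_k\le p_i\}$ and of $\{U_k\le p_l\}$ respectively. The two indicators of $U_k$ have correlation $2^{i-l}$. Thus products with different $S$ are orthogonal, while those with the same $S$ have inner product $2^{(i-l)|S|}$. Now apply the Cauchy–Schwarz inequality. □

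In particular, for any $J\subset\{-r-1,\dots,r+1\}$,
$$\operatorname{Var}\sum_{j\in J}Y_j\le5\sum_{j\in J}\mathbb EY_j^2.\tag{2.6}$$

Put $\tilde a_i=a_{n,i}$ for $|i|\le r$ and $\tilde a_{\pm(r+1)}=M_{n,1}^2$. For $|j|\le r+1$, define
$$\beta_j=\sum_{|i|\le r+1}\frac{\tilde a_i}{(1+|i-j|)^2}.$$
Young's convolution inequality gives
$$\sum_j\beta_j^2\le C(s_n^2+M_{n,1}^4),\qquad\max_j\beta_j\le C(a_n^*+M_{n,1}^2).\tag{2.7}$$

**Lemma 3.** *(i) For $|j|\le r$ and $k\ge1$, we have $\|Y_j\|_k\le C_k\beta_j$, where $C_k$ depends only on $k$.*

*(ii) For $|j|=r+1$, we have $Y_j\ge-M_{n,1}^2$ and $Y_j=O_p(\beta_j)$. Moreover $\mathbb E|Y_j|\le C(M_{n,2}+\beta_j)$ and $\mathbb EY_j^2\le C(M_{n,4}+\beta_j^2)$.*

**Lemma 4.** *Let $n\ge n_0$, let $G\subset[0,1]$ be an interval, and let $J$ be a set of indices with $|j|\le r+4$ and $W_j\subset G$. Then, for every $x\in\mathbb R$,*
$$\mathbb P\Big\{|D_n(G)-x|\ge c\Big(\sum_{j\in J}a_{n,j}^2\Big)^{1/2}\Big\}\ge c .$$

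These two lemmas are proved in the Appendix.

*Proof of Theorem 1.* Part (i) is Lemma 4 with $G=[0,1]$. The upper bound in (ii) follows from (2.5)–(2.7), Lemma 3 and (2.2).

For the lower bound, suppose that $\operatorname{Var}D_n<\infty$. Lemma 4 gives $\sum_{|j|\le r+4}a_{n,j}^2\le C\operatorname{Var}D_n$, so only $M_{n,4}$ remains. We treat its left-hand part, the other being symmetric. Put $\eta=Q(2/n)-Q(1/(64n))$. The blocks with $-r-4\le j\le-r+2$ cover $[1/(64n),2/n]$, so $\eta^4\le C\operatorname{Var}D_n$.

Let $H=Q(2/n)-Q(U)$, with $U$ uniform on $(0,1/n)$. The event $\{U_{(1)}<1/n<U_{(2)}\}$ has probability at least $1/e$. Given this event and $U_{(2)},\dots,U_{(n)}$, the minimum is distributed as $U$, and $D_n$ is distributed as a constant plus $(H-\mathbb EH)^2$. Hence $\operatorname{Var}\{(H-\mathbb EH)^2\}\le e\operatorname{Var}D_n$, and in particular $\mathbb EH^4<\infty$. Since $\mathbb P(H>\eta)\le1/64$, we have $\mathbb EH^2\le\eta^2+\|H\|_4^2/8$. Therefore
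$$\|H\|_4^2\le2\|H-\mathbb EH\|_4^2+2(\mathbb EH)^2\le2\operatorname{sd}\{(H-\mathbb EH)^2\}+2\mathbb EH^2\le C\operatorname{sd}(D_n)+\tfrac14\|H\|_4^2 .$$
Finally, $p_{-r}\le2/n$ gives $n\mathbb E(x_--X)_+^4\le\mathbb EH^4+\eta^4\le C\operatorname{Var}D_n$. □

### 2.2 Square-summable energies: centring is enough

If $Q$ is locally absolutely continuous, define
$$K(F)=\int_0^1\!\!\int_0^1(s\wedge t-st)^2q(s)^2q(t)^2\,ds\,dt,\tag{2.8}$$
and otherwise put $K(F)=\infty$. Let $B$ be a Brownian bridge.

**Theorem 5.** *For non-degenerate $F$ with finite variance, the following are equivalent:*

*(a) $K(F)<\infty$;*

*(b) for some constants $\mu_n$, some subsequence of $D_n-\mu_n$ is tight;*

*(c) $D_n-\mathbb ED_n$ converges in distribution.*

*When they hold,*
$$D_n-\mathbb ED_n\xrightarrow{d}\int_0^1\{B(t)^2-t(1-t)\}q(t)^2\,dt,\tag{2.9}$$
*the integral being the $L^2$ limit of the integrals over $G_l$. Whether or not they hold, $\operatorname{Var}D_n\to2K(F)\in(0,\infty]$.*

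*Proof.* 1. *The limit of $s_n$.* As $r$ increases, the step functions equal to $\Delta(A)/|A|$ on the cells of $I_j$ form a martingale. It is bounded in $L^2(I_j)$ exactly when the measure $dQ$ has a square-integrable density there. Thus $a_{n,j}$ increases to $a_j=|I_j|\int_{I_j}q^2$ in that case, and to $a_j=\infty$ otherwise. For $s\in I_i$ and $t\in I_j$, we have $(s\wedge t-st)^2\asymp4^{-|i-j|}|I_i||I_j|$. Consequently
$$K(F)\asymp\sum_{i,j}4^{-|i-j|}a_ia_j\asymp\sum_ja_j^2=\lim_{n\to\infty}s_n^2 .$$
If $K(F)=\infty$, then Theorem 1 shows that (b) fails and that $\operatorname{Var}D_n\to\infty$. Since (c) implies (b), we may assume (a) from now on.

2. *The outer blocks.* As $e_i\le a_i+a_{-i}\to0$, (2.2) gives $M_{n,k}\to0$ for $k=1,2,4$. The sequence $(\beta_j)$ is bounded by the convolution of $(a_j)$ with $((1+|j|)^{-2})$, plus a sequence whose $\ell^2$ norm tends to zero. By (2.6) and Lemma 3,
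$$\lim_{l\to\infty}\limsup_{n\to\infty}\operatorname{Var}\{D_n-D_n(G_l)\}=0.\tag{2.10}$$

3. *The central blocks.* Fix $l$, and put $\mathbb U_n(t)=n^{-1/2}\{N(t)-nt\}$ and
$$q_y(t)=\frac2{y^2}\int_0^y\{Q(t+w)-Q(t)\}\,dw,\qquad q_0=q .$$
Since $Q$ is continuous, the substitution $x=Q(t)$ in (2.3) yields
$$D_n(G_l)=\int_{G_l}\mathbb U_n(t)^2\,q_{\mathbb U_n(t)/\sqrt n}(t)\,q(t)\,dt .$$
Let $\omega_\epsilon(t)=\sup_{|y|\le\epsilon}|q_y(t)-q(t)|$. By Lebesgue's differentiation theorem, $\omega_\epsilon\to0$ almost everywhere as $\epsilon\to0$. For small $\epsilon$, it is bounded on $G_l$ by a constant times the Hardy–Littlewood maximal function of $q\mathbb 1_{G_{l+1}}$, which is square-integrable. Hence $\int_{G_l}\omega_\epsilon q\to0$. As $\sup|\mathbb U_n|=O_p(1)$, Donsker's theorem gives
$$D_n(G_l)=\int_{G_l}\mathbb U_n^2q^2+o_p(1)\xrightarrow{d}\int_{G_l}B^2q^2.\tag{2.11}$$
Means and variances also converge, because Lemma 3(i) bounds the fourth moments.

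4. *Conclusion.* Since $\operatorname{Cov}\{B(s)^2,B(t)^2\}=2(s\wedge t-st)^2$, the centred versions of the limits in (2.11) converge in $L^2$ as $l\to\infty$, to a variable of variance $2K(F)$. Together with (2.10), this proves (2.9) and the convergence of the variance. □

The condition $J_2(F)<\infty$ is the same as $\sum a_j<\infty$. In that case Step 2, with first moments in place of variances, shows that $\mathbb ED_n\to J_2(F)$. So Theorem 5 also contains the uncentred Theorem 1 of Samworth and Johnson (2005).

Theorem 5 applies to every non-constant, non-decreasing Lipschitz image of a normal variable, including those with atoms. It also applies to the density proportional to $|x|^{1/2}e^{-x^2}$, for which $\int h^{-3}=\infty$. Thus $\int h^{-3}$ is no longer the right criterion once (H) is dropped.

### 2.3 No dominant block: normal limit

Put $\sigma_n^2=\operatorname{Var}D_n(G_r)$. This is always finite, by Lemma 3.

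**Theorem 6.** *Let $F$ be non-degenerate with finite variance. There are constants $\mu_n$ and $b_n>0$ with $(D_n-\mu_n)/b_n\xrightarrow{d}N(0,1)$ if and only if*
$$a_n^*/s_n\to0.\tag{2.12}$$
*In that case $\sigma_n\asymp s_n$ for large $n$, and $(D_n-\mathbb ED_n)/\sigma_n\xrightarrow{d}N(0,1)$.*

Necessity rests on a bound for the lower tail. For independent non-negative summands such a bound is due to Maurer (2003); for related Markov chain inequalities, see Paulin (2015).

**Lemma 7.** *For $J\subset\{-r,\dots,r\}$ and $\lambda>0$,*
$$\mathbb E\exp\Big\{-\lambda\sum_{j\in J}(Y_j-\mathbb EY_j)\Big\}\le\exp\Big(C\lambda^2\sum_{j\in J}\mathbb EY_j^2\Big).$$

*Proof.* By the Cauchy–Schwarz inequality, we may assume that the elements of $J$ have the same parity. If $\lambda\mathbb EY_j>1/3$, then $-\lambda(Y_j-\mathbb EY_j)\le\lambda\mathbb EY_j\le3\lambda^2\mathbb EY_j^2$, so such indices may be discarded.

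List the others as $j_1<\dots<j_l$, and set $j_{l+1}=j_l+2$. Put $f_i=\exp\{-\lambda(Y_{j_i}-\mathbb EY_{j_i})\}$ and $\tau_i=\frac32\lambda\|Y_{j_i}\|_2$. The exponents are at most $1/3$, so
$$f_i\le3/2,\qquad\mathbb Ef_i\le1+\tau_i^2,\qquad\operatorname{sd}(f_i)\le\tau_i .$$
Let $g_i=\mathbb E\{f_1\cdots f_{i-1}\mid N(p_{j_i})\}$ have mean $u_i$ and standard deviation $v_i$, so that $u_1=1$ and $v_1=0$. The Markov property gives $g_{i+1}=\mathbb E\{g_if_i\mid N(p_{j_{i+1}})\}$. Since $j_{i+1}\ge j_i+2$, Lemma 2 yields
$$u_{i+1}\le(1+\tau_i^2)u_i+\tau_iv_i,\qquad v_{i+1}\le\tfrac12\operatorname{sd}(g_if_i)\le\tfrac12\tau_iu_i+\tfrac34v_i .$$
With $u_i^*=\max_{k\le i}u_k$, it follows that
$$u_{i+1}^*\le u_i^*\Big\{1+\tau_i^2+\tau_i\sum_{k<i}(3/4)^{i-1-k}\tau_k\Big\}.$$
Hence $\mathbb E(f_1\cdots f_l)=u_{l+1}\le\exp(5\sum\tau_i^2)$. □

*Proof of Theorem 6.* 1. *Sufficiency.* Assume (2.12). By (2.1), $e_r=o(s(r))$, and $s(r+1)\le3s(r)$ for large $r$. Then (2.2) gives
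$$M_{n,2}^{1/2}\le o(1)\sum_{i\ge1}2^{-i}\{3^is_n\}^{1/2},$$
so $M_{n,2}=o(s_n)$ and $M_{n,1}^2=o(s_n)$. By (2.7), $\sum\beta_j^2\le Cs_n^2$ for large $n$, and $\max\beta_j=o(s_n)$. Lemma 3(ii) now gives $\mathbb E|Y_{\pm(r+1)}|=o(s_n)$, so it suffices to treat $D_n(G_r)$. We have $\sigma_n\le Cs_n$ by (2.6), and $\sigma_n\ge cs_n$ by Lemma 4 with $J=\{|j|<r\}$.

We use the standard cumulant method for mixing sums; see Peligrad (2012) for general central limit theorems based on maximal correlation. Fix $l\ge3$, and let $-r\le j_1\le\dots\le j_l\le r$ have largest consecutive gap $g$. If $g\ge1$, replace the variables to the left of that gap by an independent copy. The joint cumulant of $Y_{j_1},\dots,Y_{j_l}$ then vanishes. By Lemma 2, Hölder's inequality and Lemma 3(i), each mixed moment changes by at most $C_l2^{-g}$ times the product of the corresponding $\beta_j$. The original joint cumulant is therefore at most $C_l2^{-g}\sum_i\beta_{j_i}^l$ in modulus, and this is also true when $g=0$.

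At most $(g+1)^{l-1}$ such tuples have a given entry in a given position. So the $l$th cumulant of $D_n(G_r)$ is at most $C_l\sum_j\beta_j^l=o(s_n^l)$ in modulus. The method of moments gives the normal limit.

2. *Necessity: choice of sample sizes.* Suppose that $D_n$ is asymptotically normal, but that for some $\epsilon\in(0,1/4]$ there are infinitely many $r$ with $a^*(r)\ge\epsilon s(r)$. We claim that infinitely many $r$ satisfy
$$a^*(r)\ge\epsilon s(r)\quad\text{and}\quad e_{r+i}\le2\cdot4^is(r)\ \text{ for all }i\ge1.\tag{2.13}$$
The argument is in the spirit of Pólya peaks (Bingham, Goldie and Teugels, 1987). Suppose that $r$ has the first property but not the second. Finite variance gives $4^{-i}e_i\to0$, so some $r'>r$ maximises $4^{-i}e_i$ over $i>r$. Then $s(r)\le4^{r-r'}e_{r'}$, and $e_i\le4^{i-r'}e_{r'}$ for all $i>r$. Iterating (2.1),
$$s(r')\le2^{r'-r}s(r)+\sum_{i=r+1}^{r'}2^{r'-i}e_i\le2e_{r'}\le4a^*(r').$$
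Also $e_{r'+i}\le4^ie_{r'}\le2\cdot4^is(r')$. Thus $r'$ satisfies (2.13), which proves the claim.

From now on $n=4^r$, with $r$ as in (2.13). By (2.2) and (2.7), $M_{n,1}^2\le Cs_n$ and $\sum\beta_j^2\le Cs_n^2$. Put $\xi_j=(Y_j-\mathbb EY_j)/s_n$ for $|j|\le r$, and $\xi_j=Y_j/s_n$ for $|j|=r+1$. By Lemma 3 and (2.6), each $\xi_j\ge-C$, and the sums of the $\xi_j$ over any sequence of index sets are tight. The full sum is an affine function of $D_n$. By Theorem 1(i) and the convergence of types theorem, all its subsequential limits are normal.

3. *Necessity: isolating a dominant block.* Choose $|j_n|\le r$ with $a_{n,j_n}=a_n^*$, and let
$$\gamma_{n,i}=s_n^{-2}\sum_{|j|\le r,\ |j-j_n|=i}\beta_j^2 .$$
Pass to a subsequence along which $\gamma_{n,i}\to\gamma_i$ for every $i\ge0$, and each of $r\pm j_n$ either is constant or tends to infinity. Then $\sum\gamma_i<\infty$. Let $l_n\to\infty$ so slowly that $\sum_{i\le2l_n}|\gamma_{n,i}-\gamma_i|\to0$, and that the set $\{j:l_n<|j-j_n|\le2l_n\}$ eventually contains neither of $\pm(r+1)$. By (2.6), the sum of the $\xi_j$ over this set tends to zero in probability.

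Let $T_n^-$, $T_n^0$ and $T_n^+$ be the sums of the $\xi_j$ over $j<j_n-2l_n$, over $|j-j_n|\le l_n$ and over $j>j_n+2l_n$. By Lemma 2, their joint characteristic function factorises up to an error $C2^{-l_n}$. Along a further subsequence they converge to independent variables $T^-,T^0,T^+$, whose sum is normal. Cramér's decomposition theorem shows that $T^0$ is normal or constant. But $s_nT_n^0$ differs by a constant from $D_n(G)$ for an interval $G\supset W_{j_n}$. Lemma 4 and (2.13) therefore give $\operatorname{Var}T^0>0$.

4. *Necessity: the lower tail.* Fix $k\ge0$ and $\lambda>0$. Use $\xi_j\ge-C$ for the indices with $|j-j_n|\le k$ or $|j|=r+1$, and use Lemmas 7 and 3(i) for the other indices in $T_n^0$. By Fatou's lemma,
$$\exp\Big(-\lambda\mathbb ET^0+\frac{\lambda^2}2\operatorname{Var}T^0\Big)=\mathbb Ee^{-\lambda T^0}\le\exp\Big\{C(2k+3)\lambda+C\lambda^2\sum_{i>k}\gamma_i\Big\}.$$
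Letting $\lambda\to\infty$ gives $\operatorname{Var}T^0\le2C\sum_{i>k}\gamma_i$. Letting $k\to\infty$ gives $\operatorname{Var}T^0=0$, a contradiction. □

For smooth distributions, both criteria can be read off from the scaling sequence of Samworth and Johnson (2005),
$$c_n^2=\int_{Q(1/(n+1))}^{Q(n/(n+1))}\frac{dx}{h(x)^3}.$$

**Corollary 8.** *Assume (H) and finite variance. Then $s_n/c_n$ is bounded away from zero and infinity for large $n$. The statistic $D_n$ converges after centring if and only if $(c_n)$ is bounded. It is asymptotically normal if and only if $c_n\to\infty$ and $c_{4n}/c_n\to1$.*

*Proof.* Here constants may depend on $F$. Put $\rho(t)=1/h(Q(t))=\min(t,1-t)q(t)$. By (H), $|(\log\rho)'(t)|\le C/\min(t,1-t)$, so $\rho\asymp\rho_j:=\rho(p_j)$ on $W_j$. It follows that $a_{n,j}\asymp\rho_j^2$. Since $c_n^2=\int_{1/(n+1)}^{n/(n+1)}\rho(t)^4/\min(t,1-t)\,dt$, we also have
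$$c_n^2\asymp\sum_{|j|\le r}\rho_j^4\asymp s_n^2,\qquad c_{4n}^2-c_n^2\asymp\rho_r^4+\rho_{-r}^4 .$$
For a series of positive terms, the largest of the first $r$ terms is negligible compared with their sum exactly when the series diverges and the $r$th term is negligible. Now apply Theorems 5 and 6. □

We mention three consequences.

1. Under the hypotheses of Theorem 4 of Samworth and Johnson (2005), in each tail $\rho$ either tends to zero or is slowly varying. So the limit left unidentified there is normal whenever $c_n\to\infty$. Corollary 8 also gives normality if $1/h(x)=2+\sin x$, a case their hypotheses exclude.

2. Suppose that $Q$ is locally absolutely continuous and $t(1-t)q(t)$ is bounded, as it is for every log-concave density. Then the $a_j$ are bounded. Either $K(F)<\infty$ and (2.9) holds, or $D_n$ is asymptotically normal.

3. The third law in Table 1 is purely discrete and has $\mathbb EX^4=\infty$. For it, $D_n$ is asymptotically normal although its variance is infinite for all large $n$.

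### 2.4 Regularly varying tails: domination by the extremes

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process. For $\alpha>2$, put
$$\Xi=\int_0^\infty\big(\Gamma_{\lceil u\rceil}^{-1/\alpha}-u^{-1/\alpha}\big)^2\,du,$$
and let $\Xi'$ be an independent copy. This variable is finite almost surely, by the law of the iterated logarithm. It is the limit in Theorem 5 of Samworth and Johnson (2005).

**Theorem 9.** *Suppose that $\mathbb P(|X|>x)$ is regularly varying with index $-\alpha$, where $\alpha>2$, and that $\mathbb P(X>x)/\mathbb P(|X|>x)\to w\in[0,1]$. Let $n\mathbb P(|X|>z_n)\to1$. Then*
$$D_n/z_n^2\xrightarrow{d}w^{2/\alpha}\,\Xi+(1-w)^{2/\alpha}\,\Xi'\tag{2.14}$$
*if and only if*
$$\lim_{l\to\infty}\limsup_{n\to\infty}\frac1{z_n^2}\sum_{|j|\le r-l}a_{n,j}=0.\tag{2.15}$$
*Condition (2.15) always holds when $\alpha<4$.*

The proof is in the Appendix. The threshold $4$ is sharp. A gap in the support makes one fixed block have energy of order $n^{1/2}$, which violates (2.15) whenever $z_n^2=O(n^{1/2})$. For example, the law with $\mathbb P(X=k)\propto k^{-\alpha-1}$, $k\ge1$, satisfies (2.14) exactly when $2<\alpha<4$.

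## 3 Application to goodness-of-fit tests

Standardise $F$ to have mean zero and variance one. To test the location-scale family generated by $F$, del Barrio et al. (1999) and Samworth and Johnson (2005) use the statistic
$$R_n=1-\frac1{S_n^2}\Big(\int_0^1\hat F_n^{-1}(t)Q(t)\,dt\Big)^2,\qquad S_n^2=\frac1n\sum_{i=1}^n(X_i-\bar X_n)^2.$$
Its law is the same throughout the family, so we may sample from $F$ itself. In the next result, the integrals against $dB$ are Wiener integrals.

**Corollary 10.** *(i) If $K(F)<\infty$, then*
$$nR_n-\mathbb ED_n\xrightarrow{d}\int_0^1\{B(t)^2-t(1-t)\}q(t)^2dt-\Big(\int_0^1Q\,dB\Big)^2-\frac14\Big(\int_0^1Q^2\,dB\Big)^2 .$$

*(ii) If (2.12) holds and $\mathbb EX^4<\infty$, then $(nR_n-\mathbb ED_n)/\sigma_n\xrightarrow{d}N(0,1)$.*

The proof is in the Appendix. The null family need not have a density in either part. The constants $\mathbb ED_n$ and $\sigma_n$ depend only on $F$ and $n$, so they can be computed before the data are seen.

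## 4 Concluding remarks

The results above decide when each of three types of limit occurs, but they do not list all possible limits. The geometric law in Table 1, for example, falls under none of the three. It would be interesting to classify the remaining limit laws.

We have centred at $\mathbb ED_n$, which is defined for every $F$ with finite variance. We do not claim that the truncated integral of $t(1-t)q(t)^2$, used in the smooth theory, is a valid centring in this generality. Nor have we tried to evaluate the constants in Theorem 1.

## A Appendix

*Proof of Lemma 3.* 1. *Part (i).* Call the cells in $G_r$ inner, and put $m_A=m_j$ for $A\subset I_j$. Adjoin two outer cells, $[0,p_{-r})$ and $[p_{r+1},1]$, and assign to them $m_A=1$ and $\Delta(A)=M_{n,1}$. Number all these cells from left to right, and let $d(A,A')$ be the distance between their numbers.

Let $A$ be inner, and take $t\in A$ and $u\in A'$. We have $m_A\asymp\{nt(1-t)\}^{1/2}\asymp n|A|$, and we claim that
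$$d(A,A')\le1+Cn|u-t|/m_A,\qquad m_A\le4m_{A'}\{1+d(A,A')\}.\tag{A.1}$$
Indeed, every inner cell has mass of order one under the measure $n^{1/2}\{v(1-v)\}^{-1/2}dv$. By concavity of $v(1-v)$, the interval between $t$ and $u$ has mass at most $2n^{1/2}|u-t|\{t(1-t)\}^{-1/2}$. This proves the first bound. For the second, if $m_A\ge4m_{A'}$, then a whole block of $m_A/2$ cells separates $A$ from $A'$.

Let $t=F(x)$ and $u=F(y)$. Put $\kappa(x,y)=\{N(t)-nu\}_+$ for $y>x$, and $\kappa(x,y)=\{nu-N(t)\}_+$ for $y<x$. Then
$$\kappa(x,y)\le\{|N(t)-nt|-n|u-t|\}_+ .$$
Bernstein's inequality gives $\mathbb P(|N(t)-nt|\ge z)\le Ce^{-cz/m_A}$ for $z\ge0$. Writing $d=d(A,A')$ and using (A.1), we obtain
$$\|\kappa(x,y)\|_k\le C_km_Ae^{-cd/k},\qquad\mathbb P\{\kappa(x,y)>0\}\le Ce^{-cd}.$$
On the left outer cell $\kappa\le nF(y)$, and on the right one $\kappa\le n\{1-F(y)\}$. Each of these bounds has integral at most $M_{n,1}$ over the corresponding values of $y$. So, for inner and outer $A'$ alike,
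$$\int_{\{y:F(y)\in A'\}}\|\kappa(x,y)\|_k\,dy\le C_km_A\Delta(A')e^{-cd/k}\le C_k\frac{(m_Am_{A'})^{1/2}\Delta(A')}{(1+d)^3}.$$
By (2.3) and Minkowski's inequality,
$$\|Y_j\|_k\le C_k\sum_{A\subset I_j}\sum_{A'}\frac{m_A\Delta(A)^2+m_{A'}\Delta(A')^2}{\{1+d(A,A')\}^3}.$$
The terms involving $\Delta(A)$ sum to at most $Ca_{n,j}$. If $A'$ lies in block $i$, where the outer cells count as blocks $\pm(r+1)$, then $\sum_{A\subset I_j}\{1+d(A,A')\}^{-3}\le C(1+|i-j|)^{-2}$. This proves (i).

2. *Part (ii).* We take $j=-r-1$, the other case being symmetric. Let $\bar x_i=n\int_{(i-1)/n}^{i/n}Q$. From (2.3), $\phi_x(i)-\phi_x(i-1)=2(\bar x_i-x)$ and $\int_{-\infty}^{x_-}\phi_x(0)\,dx=n\mathbb E(x_--X)_+^2$. Hence
$$Y_j=\sum_{i:X_{(i)}<x_-}\big\{(X_{(i)}-\bar x_i)^2-(x_--\bar x_i)^2\big\}.$$
Terms with $\bar x_i\ge x_-$ are non-negative, so $Y_j\ge-\{\sum_i(x_--\bar x_i)_+\}^2\ge-M_{n,1}^2$. With $Z_i=(x_--X_i)_+$, we also have
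$$|Y_j|\le2\sum_{i=1}^nZ_i^2+R,\qquad R=\sum_{i\le N(p_{-r})}(\bar x_i-x_-)^2 .$$
The interval $(0,i/n]$ meets at most the first $Ci$ blocks of $G_r$, and $\delta_l^2\le(r+l+2)^2\beta_j$ for $|l|\le r$. Thus
$$|\bar x_i-x_-|\le M_{n,1}+Ci^2\beta_j^{1/2}\le Ci^2\beta_j^{1/2}.$$
As $\mathbb P\{N(p_{-r})\ge i\}\le2^i/i!$, it follows that $\|R\|_2\le C\beta_j$. Finally, $\sum Z_i^2$ has mean at most $M_{n,2}$ and second moment at most $M_{n,4}+M_{n,2}^2\le CM_{n,4}$. It is also at most $(\sum Z_i)^2=O_p(M_{n,1}^2)$, and $M_{n,1}^2\le\beta_j$. □

*Proof of Lemma 4.* We first treat one index $j$. Write $m=m_j$, and note that $n|I_i|\asymp m^2$ for $|i-j|\le1$. Let $\nu$ be the number of the $U_i$ in $I_{j-1}\cup I_{j+1}$, and let $Z$ be the number in $I_{j-1}$. Let $\mathcal H$ be generated by $N(p_{j-1})$, by $\nu$, and by the set of points in $I_j$. Given $\mathcal H$, the variable $Z$ is binomial with parameters $\nu$ and
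$$\theta=\frac{|I_{j-1}|}{|I_{j-1}|+|I_{j+1}|}\in[c,1-c].$$
On $I_j$ we have $N(t)=Z+H(t)$, where the function $H$ is $\mathcal H$-measurable.

1. *A favourable event.* We construct an integer $k\ge1$, a set $\mathcal Z$ of at least $cm$ integers, and an event $E\in\mathcal H$ with $\mathbb P(E)\ge c$, such that on $E$ and for every $z\in\mathcal Z$,
$$\mathbb P(Z=z+ik\mid\mathcal H)\ge c/m\quad\text{for }i=0,1,2,\tag{A.2}$$
$$k-|z+k+H(t)-nu|\ge cm\quad\text{whenever }t,u\text{ lie in the same cell of }I_j.\tag{A.3}$$

Doob's inequality for the martingale $\{N(t)-nt\}/(1-t)$, or its reflection if $j>0$, gives $\mathbb E\sup_{t\in W_j}\{N(t)-nt\}^2\le Cm^2$. Put $\lambda=n|I_{j-1}|$. There is therefore an absolute integer $C_1$ such that the event
$$E=\Big\{|\nu-\lambda/\theta|\le C_1m,\ \sup_{t\in I_j}|H(t)+\lambda-nt|\le C_1m\Big\}$$
has probability at least $1/2$, and such that $n|A|\le C_1m$ for each cell $A\subset I_j$. Take $k=(2C_1+2)m$ and $\mathcal Z=\{z:|z+k-\lambda|\le m\}$. The triangle inequality gives (A.3). On $E$ we have $|z+ik-\nu\theta|\le Cm$, and $\nu\asymp m^2$ once $m$ is large. The de Moivre–Laplace local limit theorem gives (A.2), provided that $m$ is at least an absolute constant $m_0$.

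Now let $m<m_0$. If $n_0$ is large enough, then $j\ne0$, and there is an absolute integer $k$ with $c\le n\min(u,1-u)\le k$ on $I_j$. Take $\mathcal Z=\{0\}$. For $j<0$, let $E$ be the event that $N(p_{j-1})=0$, that $\nu=2k$, and that $I_j$ contains no point. Then
$$\mathbb P(E)=\binom n{2k}(\lambda/n\theta)^{2k}(1-p_{j+2})^{n-2k}\ge c$$
for $n\ge n_0$, and (A.2) is immediate. On $E$ we have $H=0$, so the left-hand side of (A.3) equals $nu\ge c$. For $j>0$, replace the requirement $N(p_{j-1})=0$ by $N(p_{j+2})=n$. Then $H=n-2k$, and the left-hand side of (A.3) equals $n(1-u)\ge c$.

2. *A mixed second difference.* Work conditionally on $\mathcal H$, on the event $E$, and fix $z\in\mathcal Z$. Place $z$ uniform points in $I_{j-1}$ and $\nu-z-2k$ uniform points in $I_{j+1}$. Take also two groups of $k$ further points, each point having one uniform position in $I_{j-1}$ and another in $I_{j+1}$. All these positions are independent.

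For $\epsilon_1,\epsilon_2\in\{0,1\}$, put group $i$ in $I_{j-1}$ if $\epsilon_i=1$, and in $I_{j+1}$ otherwise. Let $V^{\epsilon_1\epsilon_2}$ be the resulting value of $V_j=D_n(W_j)$. It has the conditional law of $V_j$ given $\mathcal H$ and $Z=z+(\epsilon_1+\epsilon_2)k$.

The four counting functions have the form $N^{00}+\epsilon_1\chi_1+\epsilon_2\chi_2$, where $\chi_i\ge0$, and $\chi_i=k$ on $I_j$. By convexity of $\phi_x$, every $x$ makes a non-negative contribution to $V^{11}-V^{10}-V^{01}+V^{00}$. If $F(x)=t$ lies in a cell $A\subset I_j$, then by (2.3) and (A.3) its contribution is
$$2\int_{\mathbb R}\{k-|z+k+H(t)-nF(y)|\}_+\,dy\ge2cm\Delta(A).$$
Integrating over $x$,
$$V^{11}-V^{10}-V^{01}+V^{00}\ge2c\,a_{n,j}.$$
For any real $v$, at least one of the four values is therefore at distance at least $ca_{n,j}/2$ from $v$. Writing $P_z=\mathbb P(|V_j-v|\ge ca_{n,j}/2\mid\mathcal H,Z=z)$, we get $P_z+2P_{z+k}+P_{z+2k}\ge1$. Sum over $z\in\mathcal Z$ and use (A.2). After decreasing $c$, we conclude that on $E$,
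$$\inf_v\mathbb P(|V_j-v|\ge ca_{n,j}\mid\mathcal H)\ge c.\tag{A.4}$$

3. *Combining the blocks.* We use symmetrisation, as in the Kolmogorov–Rogozin inequality. At the cost of a factor $3$ in $\sum_Ja_{n,j}^2$, we may suppose that $J$ lies in one residue class modulo $3$. The $W_j$ are then disjoint. Condition on the values of $N$ outside their interiors. This fixes $D_n(G)-\sum_JV_j$ and makes the $V_j$ independent. Let $(V_j')$ be a conditionally independent copy of $(V_j)$.

The conditional law of $V_j'$ depends only on $N(p_{j-1})$ and $N(p_{j+2})$, which are measurable with respect to the $\sigma$-field $\mathcal H$ belonging to $j$. Hence (A.4) gives $\mathbb P(|V_j-V_j'|\ge ca_{n,j})\ge c$. Now, for any events $E_j$ of probability at least $c$ and any weights $w_j\ge0$, taking expectations shows that
$$\mathbb P\Big(\sum w_j\mathbb 1_{E_j}\ge\frac c2\sum w_j\Big)\ge\frac c2.\tag{A.5}$$
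Thus $\sum_J(V_j-V_j')^2\ge c\sum_Ja_{n,j}^2$ with probability at least $c$.

The differences $V_j-V_j'$ are conditionally independent and symmetric, so we may multiply them by independent random signs $\epsilon_j$ without changing their joint law. The Paley–Zygmund inequality gives $\mathbb P\{|\sum\epsilon_jy_j|\ge\frac12(\sum y_j^2)^{1/2}\}\ge3/16$ for all real $y_j$. Consequently
$$\mathbb P\Big\{\Big|\sum_J(V_j-V_j')\Big|\ge c\Big(\sum_Ja_{n,j}^2\Big)^{1/2}\Big\}\ge c .$$
The sum on the left is the difference of two variables, each distributed as $D_n(G)$. The triangle inequality completes the proof. □

*Proof of Theorem 9.* Here constants may depend on $F$. For $L>0$, write $D_n=D_{n,L}'+D_{n,L}''$, where $D_{n,L}''=D_n([L/n,1-L/n))$. Let $\Xi_w$ denote the right-hand side of (2.14).

1. *The extremes.* By (2.4),
$$D_n([0,L/n))=\int_0^ng\big(Q(U_{(\lceil u\rceil)}),Q(u/n),Q(L/n)\big)\,du,$$
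where
$$g(y,v,b)=2\int_{y\wedge v}^{y\vee v}|v-x|\mathbb 1_{\{x<b\}}\,dx .$$
The function $g$ is continuous, homogeneous of degree two, and at most $(y-v)^2$. The integrand vanishes for $u>\max\{L,N(L/n)\}$.

Regular variation and Potter's bounds (Bingham, Goldie and Teugels, 1987, Section 1.5) give
$$Q(u/n)/z_n\to-\{(1-w)/u\}^{1/\alpha},\qquad Q(1-u/n)/z_n\to(w/u)^{1/\alpha},$$
locally uniformly on $(0,\infty)$ and in $L^2$ on bounded intervals. Moreover, the sequences $(nU_{(i)})$ and $(n\{1-U_{(n+1-i)}\})$ converge jointly in distribution to two independent copies of $(\Gamma_i)$. Treating the right-hand tail in the same way, we find that $D'_{n,L}/z_n^2\xrightarrow{d}\Xi_{w,L}$, where $\Xi_{w,L}$ is the sum of the two limiting integrals. By monotone convergence, $\Xi_{w,L}\uparrow\Xi_w$ as $L\to\infty$.

2. *Reduction to the central part.* We claim that (2.14) is equivalent to
$$\lim_{L\to\infty}\limsup_{n\to\infty}\mathbb P(D_{n,L}''>\epsilon z_n^2)=0\quad\text{for all }\epsilon>0.\tag{A.6}$$
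Step 1 shows that (A.6) is sufficient. Conversely, under (2.14),
$$\mathbb E\big\{e^{-D'_{n,L}/z_n^2}\big(1-e^{-D''_{n,L}/z_n^2}\big)\big\}\to\mathbb Ee^{-\Xi_{w,L}}-\mathbb Ee^{-\Xi_w},$$
and the limit tends to zero as $L\to\infty$. Since $D'_{n,L}\le D_n=O_p(z_n^2)$, (A.6) follows. As $D_n(G)$ increases with $G$, we may replace $D''_{n,L}$ in (A.6) by $D_n(G_{r-l})$, with $l\to\infty$.

3. *The central part.* Lemma 4 with $G=W_j$ and $x=0$ gives $\mathbb P\{D_n(W_j)\ge ca_{n,j}\}\ge c$. Also $3D_n(G_{r-l})\ge\sum_{|j|<r-l}D_n(W_j)$. By (A.5),
$$\mathbb P\Big\{D_n(G_{r-l})\ge c\sum_{|j|<r-l}a_{n,j}\Big\}\ge c,$$
so (A.6) implies (2.15).

For the converse, let $l'>l$. Lemma 3(i) gives
$$\mathbb ED_n(G_{r-l'})\le C\sum_{|j|\le r-l}a_{n,j}+\frac C{l'-l}\sum_{r-l<|i|\le r+1}\tilde a_i .$$
For fixed $l$ the last sum is $O(z_n^2)$, by the convergence of the quantiles in Step 1. Divide by $z_n^2$, and let $n$, $l'$ and $l$ tend to infinity in that order. This shows that (2.15) implies (A.6).

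4. *The case $\alpha<4$.* Choose $\gamma\in(1/2,2/\alpha)$. For $k=r-|j|\ge0$, Potter's bounds give
$$a_{n,j}\le2^k\delta_j^2\le C2^k4^{-\gamma k}z_n^2 .$$
The coefficients are summable in $k$, so (2.15) holds. □

*Proof of Corollary 10.* In case (i) the $\delta_j$ are bounded, so $Q(p_j)=O(1+|j|)$. Thus $\mathbb EX^4<\infty$ in both cases, and
$$\zeta_{n,1}=n^{-1/2}\sum X_i,\qquad\zeta_{n,2}=n^{-1/2}\sum(X_i^2-1)$$
are tight. Since $2\int(\hat F_n^{-1}-Q)Q=n^{-1/2}\zeta_{n,2}-D_n/n$, expanding the square in $R_n$ gives
$$nS_n^2R_n=D_n-\zeta_{n,1}^2-\tfrac14\big(\zeta_{n,2}-n^{-1/2}D_n\big)^2 .$$
The proofs of Theorems 5 and 6 show that, in both cases, $M_{n,2}=o(s_n)$ and $s_n=O(3^r)=O(n^{4/5})$. By (2.5), Lemma 3 and the Cauchy–Schwarz inequality, $\mathbb ED_n=O\{s_n(\log n)^{1/2}\}$. Hence $n^{-1/2}D_n$ and $D_n^2/n$ are $o_p(s_n)$. As $S_n^2=1+O_p(n^{-1/2})$,
$$nR_n=D_n-\zeta_{n,1}^2-\tfrac14\zeta_{n,2}^2+o_p(s_n).$$
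In case (ii), (2.12) forces $s_n\to\infty$, and Theorem 6 gives the result. In case (i), $s_n$ is bounded. Donsker's theorem and the multivariate central limit theorem show that $(\mathbb U_n,\zeta_{n,1},\zeta_{n,2})$ converges in distribution to $(B,\int Q\,dB,\int Q^2\,dB)$. The result then follows from (2.10) and (2.11). □
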